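# Accelerated Stein Variational Gradient Descent beyond Gaussians – Global Rates with Transported Kernels for Smooth Log-Concave Target Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stein variational gradient descent (SVGD) moves particles towards a target $\pi\propto e^{-f}$ without estimating their score. For a bilinear kernel, a centered Gaussian target and the linearized dynamics, Stein and Li found that momentum gives a rate governed by the square root of the condition number. We prove a global, nonlinear rate of this kind for every $\mu$-strongly convex and $L$-smooth potential $f\in C^2(\mathbb R^d)$, where $\kappa=L/\mu$. To do so, we replace the fixed kernel by a curl-free Hermite kernel that is transported with the particles. On a convex set of transport maps, which reaches the target, the Kullback–Leibler divergence then has the same convexity and smoothness constants as $f$.

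On the level of densities, Nesterov's method with a projection onto this set satisfies $\mathrm{KL}(\rho_k\mid\pi)\le2(1-\kappa^{-1/2})^k\,\mathrm{KL}(\rho_0\mid\pi)$. An explicit variant, which clips Jacobians instead of projecting, has the same rate in $W_2^2$. Truncating its kernel at degree $p$, where $p=1$ is bilinear, adds at most $2d\log(e\kappa)/(\mu p)$ to the bound.

With finitely many weighted particles, initialized around the mode, the last iterate reaches $W_2\le\varepsilon\sqrt{d/\mu}$ with any prescribed probability after $O(\sqrt\kappa\log(e\kappa/\varepsilon))$ steps. For fixed $\kappa$, the number of particles is polynomial in $d$ for fixed $\varepsilon$, and in $1/\varepsilon$ for fixed $d$. It cannot be polynomial in both if the method is to recover the optimal transport map, as ours does.

## 1 Introduction

Many tasks in Bayesian inference require samples from a density $\pi\propto e^{-f}$ of which only $\nabla f$ is available. SVGD [LW16] addresses this with deterministic interacting particles. It discretizes the gradient flow of the Kullback–Leibler (KL) divergence in a kernelized metric, the Stein metric. An integration by parts removes the unknown score of the particle distribution from the update.

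For a $\mu$-strongly convex and $L$-smooth function on $\mathbb R^d$, Nesterov's momentum lowers the iteration count from order $\kappa=L/\mu$ to order $\sqrt\kappa$ [N18]. Accelerated flows of probability densities were developed in [TM19, WL22, CLTW25], and Stein and Li derived an accelerated SVGD (ASVGD) from them [SL25a, SL25b]. They analyze the kernel $x^{\mathrm T}Ay+1$ for a centered Gaussian target whose covariance commutes with $A$. After linearizing at the equilibrium, they obtain a rate governed by $\sqrt\kappa$. They ask for guarantees on the full density manifold and for log-concave targets, in continuous and discrete time, for densities and for particles.

Two obstacles stand in the way. For standard fixed kernels, the entropy lacks the geodesic convexity that it has in Wasserstein space [DNS23]. In Wasserstein space it is convex but not smooth, and smoothness is what explicit accelerated methods need; see also the discussion in [TLG26].

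Existing results reflect this. General finite-particle bounds for SVGD concern time averages in kernel Stein discrepancy [BBG25, LGLN26]. Mean-field rates in KL are known locally for Riesz kernels on the torus [CCCF26], and globally for singular kernels adapted to the target [CLLMR20, CSW24]. None of these rates is accelerated. Over all densities, the Wasserstein proximal gradient method needs $O(\kappa\log(1/\varepsilon))$ implicit steps [SKL20]. Accelerated variational inference has been analyzed for Gaussian, product and radial families [JCP23, NNPFKL26, PJC26]. Stochastic kinetic dynamics also accelerate [CLW23, M26], but they are not deterministic particle methods.

In this paper, we remove both obstacles by the choice of kernel. We write $\rho=T_\#\gamma$, where $\gamma$ is the standard Gaussian and $T$ is the gradient of a convex function. We then evaluate a fixed curl-free Hermite kernel at the labels $T^{-1}(x)$ of the particles. This is a nonlinear version of the covariance-dependent bilinear kernels that appear formally in [SL25b]. For smooth, strongly log-concave targets we prove the following.

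- On a convex set of maps containing the optimal one, the KL divergence is $\mu$-strongly convex and $L$-smooth in this Stein geometry (Theorem 3.1).
- Momentum therefore gives a global, dimension-free $\sqrt\kappa$ rate. It holds in KL for a projected scheme, and in $W_2$ for an explicit scheme that clips Jacobians (Theorem 4.1).
- For the kernel of degree $p$, the bias in $\frac\mu2W_2^2$ is at most $d\log(e\kappa)/p$ (Theorem 5.1).
- The $\sqrt\kappa$ rate persists for the last iterate with finitely many weighted particles (Theorem 5.2).

For smooth log-concave targets without strong convexity, we obtain a global KL rate for densities, with a damping that does not depend on the target (Theorem 4.2).

These results do not concern ASVGD with a fixed kernel. Each of our particles carries a $d\times d$ Jacobian, and the number of particles is large. What is accelerated is the number of iterations; we do not claim a lower total cost than Langevin methods.

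Several ingredients are known. Convexity of the KL divergence in the map $T$ is convexity along generalized geodesics [AGS08]. Polynomial transport maps were used for inference in [EM12], and in a convex formulation in [KMMC13]. Lower bounds on Jacobians were used to make the entropy smooth for affine maps in [D20]. They were used for product maps in [JCP23], via Caffarelli's theorem and with a constant that depends on the dictionary of maps. A Gaussian Sobolev norm on product maps appears in the stability analysis [SWGN25]. We also use a translation argument of Kolesnikov [K13] and the sampling weights of Cohen and Migliorati [CM17]. To our knowledge, the new points are the Stein kernel that preserves both constants of $f$ at every resolution, the resulting rates, and the bounds on the degree and on the number of particles.

**Outline.** Section 2 recalls accelerated methods on Hilbert spaces. Section 3 introduces the transported kernel, and Section 4 treats the accelerated flow and states the particle algorithm. Section 5 analyzes polynomial kernels and finitely many particles. The proofs are in the appendix.

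**Notation.** We write $|\cdot|$ and $\langle\cdot,\cdot\rangle$ for Euclidean or Frobenius norms and inner products. The symbol $\mathbb E$ applied to a function on $\mathbb R^d$ denotes its integral against $\gamma=\mathcal N(0,I)$. Throughout, $f\in C^2(\mathbb R^d)$, the function $e^{-f}$ is integrable, and
$$\mu I\preceq\nabla^2f\preceq LI,\qquad 0\le\mu\le L.$$
We set $a:=L^{-1/2}$ and $b:=\mu^{-1/2}\in(0,\infty]$. The Brenier map from $\gamma$ to $\pi$ is $T_*$. All methods start from $T_0(z):=m_0+az$ with an arbitrary $m_0\in\mathbb R^d$, so that $\rho_0=\mathcal N(m_0,I/L)$. We abbreviate $\mathrm{KL}_0:=\mathrm{KL}(\rho_0\mid\pi)$.

## 2 Accelerated gradient methods on Hilbert spaces

We call a differentiable function $G$ on a Hilbert space $\mathcal X$ *$(\mu,L)$-regular* if
$$\frac\mu2\|y-x\|^2\le G(y)-G(x)-\langle\nabla G(x),y-x\rangle\le\frac L2\|y-x\|^2\qquad\forall x,y\in\mathcal X.\tag{1}$$
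Let $C\subset\mathcal X$ be closed and convex, with projection $\Pi_C$, and let $u_0=x_0\in C$. We use versions of Nesterov's method that evaluate gradients only in $C$ [AT06, L20].

**The strongly convex case.** For $\mu>0$ and $\theta:=\sqrt{\mu/L}$, set
$$\begin{cases}y_k=(x_k+\theta u_k)/(1+\theta),\\ u_{k+1}=\Pi_C\big[(1-\theta)u_k+\theta y_k-\frac\theta\mu\nabla G(y_k)\big],\\ x_{k+1}=(1-\theta)x_k+\theta u_{k+1}.\end{cases}\tag{2}$$
For $C=\mathcal X$ and $x_{-1}:=x_0$, eliminating $u_k$ gives the familiar form
$$y_k=x_k+\frac{1-\theta}{1+\theta}(x_k-x_{k-1}),\qquad x_{k+1}=y_k-\frac1L\nabla G(y_k).\tag{3}$$

**The convex case.** With $\theta_k:=2/(k+2)$, set
$$\begin{cases}y_k=(1-\theta_k)x_k+\theta_ku_k,\\ u_{k+1}=\Pi_C\big[u_k-\frac{k+1}{2L}\nabla G(y_k)\big],\\ x_{k+1}=(1-\theta_k)x_k+\theta_ku_{k+1}.\end{cases}\tag{4}$$

**Lemma 2.1 (Classical rates).** *Let $G$ be $(\mu,L)$-regular. For $x\in\mathcal X$ put $\Delta(x):=G(x_0)-G(x)+\frac\mu2\|x_0-x\|^2$.*

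1. *If $\mu>0$, the equation $\ddot x_t+2\sqrt\mu\,\dot x_t+\nabla G(x_t)=0$ with $\dot x_0=0$ has a unique global solution, and $G(x_t)-G(x)\le e^{-\sqrt\mu t}\Delta(x)$ for all $x\in\mathcal X$.*
2. *If $\mu>0$, scheme (2) satisfies $G(x_k)-G(x)\le(1-\theta)^k\Delta(x)$ for all $x\in C$.*
3. *Scheme (4) satisfies $G(x_k)-G(x)\le2L\|x_0-x\|^2/k^2$ for all $x\in C$ and $k\ge1$.*

*Proof.* We recall the standard Lyapunov arguments [L20, WRJ21] in Appendix B.1. ∎

## 3 The Stein metric with a transported kernel

Let $H^2(\gamma)$ be the Gaussian Sobolev space. We work in the Hilbert space of gradient fields
$$\mathcal H:=\{\nabla\psi:\psi\in H^2(\gamma)\},\qquad\|T\|^2:=\mathbb E|T|^2+\mathbb E|\nabla T|^2.$$
Let $h_\nu$, $\nu\in\mathbb N_0^d$, be the orthonormal Hermite polynomials, of degree $|\nu|=\sum_i\nu_i$. By Proposition A.1, the fields
$$\varphi_\nu:=\nabla h_\nu/|\nu|,\qquad|\nu|\ge1,$$
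form an orthonormal basis of $\mathcal H$. Those with $|\nu|\le p+1$ span the space $\mathcal H_p$ of polynomial gradient fields of degree at most $p$. We put $\mathcal H_\infty:=\mathcal H$. We also need the closed convex set
$$\mathcal C:=\{T\in\mathcal H:\ aI\preceq\nabla T\preceq bI\ \text{a.e.}\}.$$
Each $T\in\mathcal C$ is the Brenier map from $\gamma$ to $T_\#\gamma$, so it is determined by this density.

**Definition 3.1 (Transported Hermite kernel).** For an integer $p\ge1$ and $\rho=T_\#\gamma$ with $T\in\mathcal C$, define the matrix-valued kernels
$$K_p(z,z'):=\sum_{1\le|\nu|\le p+1}\varphi_\nu(z)\varphi_\nu(z')^{\mathrm T},\qquad K_p^\rho(x,y):=K_p\big(T^{-1}(x),T^{-1}(y)\big).$$

**Example 3.1 (The bilinear kernel).** We have $K_1(z,z')=I+\frac14\big(\langle z,z'\rangle I+z'z^{\mathrm T}\big)$. For $d=1$ and $\rho=\mathcal N(0,\Sigma)$, this gives $K_1^\rho(x,y)=xAy+1$ with $A=\frac12\Sigma^{-1}$. At the equilibrium, this is the parameter that [SL25b] finds optimal for linearized SVGD.

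**Example 3.2 (The full kernel).** Formally, $K_\infty=\nabla_z\nabla_{z'}^{\mathrm T}\mathcal L^{-2}(z,z')$, where $\mathcal L$ is the Ornstein–Uhlenbeck generator. This is the Stein form of the kernel of [CLLMR20] for the measure $\gamma$. That method needs the spectral decomposition of the generator of $\pi$, whereas ours needs only Hermite polynomials.

The SVGD field of a matrix-valued kernel [WTBL19] is
$$v_\rho(x)=\int\big(\operatorname{div}_yK_p^\rho(x,y)-K_p^\rho(x,y)\nabla f(y)\big)\,\mathrm d\rho(y).$$
By Proposition A.3, $\operatorname{div}(\varphi_\nu\circ T^{-1})\circ T=\langle\nabla\varphi_\nu,(\nabla T)^{-1}\rangle$ almost everywhere. Hence
$$v_\rho\circ T=\sum_{1\le|\nu|\le p+1}\varphi_\nu\;\mathbb E\big[\langle\nabla\varphi_\nu,(\nabla T)^{-1}\rangle-\langle\varphi_\nu,\nabla f(T)\rangle\big].\tag{5}$$
No score appears in (5). The coefficients are the values of a bounded linear functional on $\mathcal H$ at the basis vectors. So the series converges in $\mathcal H$ for $p=\infty$ as well, and in that case we take it as the definition of $v_\rho$.

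**Remark 3.1 (The metric is flat).** The kinetic part of the Hamiltonian in [WL22, SL25b] becomes
$$\frac12\iint\nabla\Phi(x)^{\mathrm T}K_p^\rho(x,y)\nabla\Phi(y)\,\mathrm d\rho(x)\,\mathrm d\rho(y)=\frac12\sum_{1\le|\nu|\le p+1}\big(\mathbb E\langle\nabla\Phi(T),\varphi_\nu\rangle\big)^2.$$
The expectations on the right are the momenta conjugate to the coefficients of $T$. The accelerated Stein flow therefore reads, formally,
$$\ddot T_t+\alpha_t\dot T_t=v_{\rho_t}\circ T_t.$$
The quadratic interaction term and the Gram matrix inversion of ASVGD both disappear. This remark only motivates the dynamics and is not used in the proofs.

An explicit step can leave $\mathcal C$, so we extend the energy to all of $\mathcal H$. For $t\in\mathbb R$, let $\bar t:=\min\{\max\{t,a\},b\}$. Define $\ell\in C^2(\mathbb R)$ by
$$\ell(a)=-\log a,\qquad\ell'(a)=-1/a,\qquad\ell''(t)=\bar t^{\,-2}\in[\mu,L].$$
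Then $\ell=-\log$ between $a$ and $b$, and $-\ell'(t)=(2\bar t-t)/\bar t^{\,2}$. For a symmetric matrix $J$, we call $J^\sharp:=-\ell'(J)$ its *clipped inverse*. It equals $J^{-1}$ whenever $aI\preceq J\preceq bI$.

**Definition 3.2 (Extended KL energy).** With $c:=\log\int e^{-f}\,\mathrm dx+\mathbb E\log\gamma$, set
$$F(T):=\mathbb E\big[f(T)+\operatorname{tr}\ell(\nabla T)\big]+c,\qquad T\in\mathcal H.$$

**Theorem 3.1 (The KL divergence inherits both constants of $f$).**

1. *The functional $F$ is $(\mu,L)$-regular on $\mathcal H$.*
2. *For $T\in\mathcal C$ and $\rho=T_\#\gamma$, we have $F(T)=\mathrm{KL}(\rho\mid\pi)$, and the orthogonal projection of $-\nabla F(T)$ onto $\mathcal H_p$ is the SVGD field (5).*
3. *If $\mu>0$, then $T_*\in\mathcal C$, $F(T_*)=0$ and $\nabla F(T_*)=0$. For all $T\in\mathcal H$,*
$$\frac\mu2W_2^2(T_\#\gamma,\pi)\le\frac\mu2\|T-T_*\|^2\le F(T)\le\frac L2\|T-T_*\|^2.\tag{6}$$

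*Proof.* See Appendix B.2. ∎

The reason is a match of constants. Caffarelli's theorem confines the spectrum of $\nabla T_*$ to $[L^{-1/2},\mu^{-1/2}]$. On exactly this interval, the second derivative of $-\log$ ranges over $[\mu,L]$. The entropy thus acts on $\nabla T$ as the potential acts on $T$, and the norm of $\mathcal H$ gives the two equal weight.

## 4 Accelerated gradient flows

For $\mu>0$ and $p\in\mathbb N\cup\{\infty\}$, let $F_p$ be the restriction of $F$ to $\mathcal H_p$. We call $\mathcal E_p:=\min F_p\ge0$ the *bias* of the kernel. By (6), $\mathcal E_\infty=0$. Given maps $T_t$ or $T_k$, we write $\rho_t$ or $\rho_k$ for the images of $\gamma$.

**Theorem 4.1 (Global acceleration).** *Let $\mu>0$ and $p\in\mathbb N\cup\{\infty\}$.*

1. *The flow $\ddot T_t+2\sqrt\mu\,\dot T_t+\nabla F_p(T_t)=0$ with $\dot T_0=0$ has a unique global solution in $\mathcal H_p$, and*
$$\frac\mu2W_2^2(\rho_t,\pi)\le F(T_t)\le2e^{-\sqrt\mu t}\,\mathrm{KL}_0+\mathcal E_p.$$
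2. *The explicit scheme (3) for $F_p$ satisfies*
$$\frac\mu2W_2^2(\rho_k,\pi)\le F(T_k)\le2\big(1-\kappa^{-1/2}\big)^k\,\mathrm{KL}_0+\mathcal E_p.$$
3. *For $p=\infty$ and $C=\mathcal C$, the projected scheme (2) evaluates only unclipped SVGD fields (5), and*
$$\mathrm{KL}(\rho_k\mid\pi)\le2\big(1-\kappa^{-1/2}\big)^k\,\mathrm{KL}_0.$$

*Proof.* We have $T_0\in\mathcal H_1\cap\mathcal C$, so $F(T_0)=\mathrm{KL}_0$. Let $x$ be the minimizer of $F_p$, which is $T_*\in\mathcal C$ for $p=\infty$. By (1), $\Delta(x)\le2(F(T_0)-\mathcal E_p)\le2\,\mathrm{KL}_0$. Now combine Lemma 2.1 with Theorem 3.1. In part 3, all points of (2) lie in $\mathcal C$ by convexity. ∎

Parts 1 and 2 hold from any initial map in $\mathcal H_p$, with its energy $F$ in place of $\mathrm{KL}_0$. The projection in part 3 is implicit, but it depends on the target only through $\mu$ and $L$.

**Remark 4.1 (The dependence on $\kappa$).** For $\pi=\mathcal N(m,Q)$, the mean of $\nabla F_p(T)$ is $Q^{-1}(\mathbb ET-m)$. The means therefore perform the same first-order method on a quadratic function. Without momentum, no constant step size contracts their worst-case error by a factor below $\frac{\kappa-1}{\kappa+1}$. By the classical lower bound [N18, Thm. 2.1.13], no choice of step sizes and momentum parameters improves on $\frac{\sqrt\kappa-1}{\sqrt\kappa+1}$ uniformly in the dimension.

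Without strong convexity, the momentum parameters need no information about the target.

**Theorem 4.2 (Log-concave targets).** *Let $\mu=0$, $p=\infty$ and $W:=W_2(\rho_0,\pi)$. Scheme (4) for $F$ with $C=\mathcal C$ evaluates only unclipped SVGD fields, and for $k\ge1$,*
$$\mathrm{KL}(\rho_k\mid\pi)\le\frac{2\sqrt{dL}\,W}{k}+\frac{2LW^2}{k^2}.$$
*If $T_*\in\mathcal H$, then also $\mathrm{KL}(\rho_k\mid\pi)\le2L\|T_0-T_*\|^2/k^2$.*

*Proof.* See Appendix B.3. ∎

An accuracy $\varepsilon\le d$ in KL thus takes $O(1+\sqrt{dL}\,W/\varepsilon)$ steps on the level of densities. This is the square root of the bound $O(dLW^2/\varepsilon^2)$ for the averaged unadjusted Langevin algorithm [DMM19], whose steps are much cheaper.

### 4.1 A particle algorithm without scores or Gram inversions

Let $\mu>0$ and $p<\infty$. Polynomials are large in the tails of $\gamma$, so we oversample the tails and weight the particles, following [CM17]. Put
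$$D:=\binom{d+p}{p},\qquad\Lambda(z):=\frac1D\sum_{|\nu|\le p}h_\nu(z)^2.$$
The probability measure $\Lambda\gamma$ is a uniform mixture of the product measures $h_\nu^2\gamma$. It does not depend on the target.

> **Algorithm 1: ASVGD with the transported kernel of degree $p$.**
>
> **Data:** $\nabla f$, $\mu$, $L$, $p$, $N$, $m_0$. Set $\tau=\frac2{3L}$ and $\beta=\frac{\sqrt{3\kappa}-1}{\sqrt{3\kappa}+1}$.
>
> **Step 0.** Draw independent labels $z_1,\dots,z_N\sim\Lambda\gamma$. Set $w_j=1/(N\Lambda(z_j))$ and $T_{-1}=T_0$.
>
> For $k=0,1,\dots$:
>
> **Step 1.** *Extrapolate the positions and Jacobians.*
> $$S=T_k+\beta(T_k-T_{k-1}),\qquad X_j=S(z_j),\qquad J_j=\nabla S(z_j).$$
>
> **Step 2.** *Form the Stein field.*
> $$v(z)=\sum_{j=1}^Nw_j\Big[\sum_{l=1}^d\partial_{z'_l}K_p(z,z_j)\,J_j^\sharp e_l-K_p(z,z_j)\nabla f(X_j)\Big].$$
>
> **Step 3.** *Move.* $T_{k+1}=S+\tau v$.
>
> **Result:** The polynomial map $T_k$. A passive particle with label $Z\sim\gamma$ ends at $T_k(Z)\sim\rho_k$.

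After Step 0 the algorithm is deterministic. Each iteration evaluates $\nabla f$ once per particle. The labels never move, so the kernel and its derivatives at the labels are computed only once.

## 5 Polynomial kernels and finitely many particles

For Gaussian targets $T_*$ is affine, so the bilinear kernel has no bias. For general targets, the degree needed for a given bias per coordinate does not depend on $d$, and it depends only logarithmically on $\kappa$.

**Theorem 5.1 (Bias of the kernel of degree $p$).** *For $\mu>0$ and $p\in\mathbb N$,*
$$\mathcal E_p\le\frac{d\log(e\kappa)}p.$$

*Proof.* See Appendix B.4. ∎

We now state the guarantee for the fully discrete method.

**Theorem 5.2 (Acceleration with finitely many particles).** *Let $\mu>0$, $p\in\mathbb N$, $\delta\in(0,1)$ and $N\ge10D\log(4D/\delta)$. Put $\eta_k:=2\sqrt\kappa\,e^{-k/(2\sqrt{3\kappa})}$. With probability at least $1-\delta$, Algorithm 1 satisfies, for all $k\ge0$,*
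$$\sqrt\mu\,\|T_k-T_*\|\le\eta_k\sqrt{2\,\mathrm{KL}_0}+(1+\eta_k)\bigg(\sqrt{2\mathcal E_p}+\sqrt{\frac{32\kappa D(d+\mathcal E_p)}{\delta N}}\bigg).\tag{7}$$
*In particular, let $\varepsilon\in(0,1]$, and suppose in addition that*
$$p=\Big\lceil\frac{18\log(e\kappa)}{\varepsilon^2}\Big\rceil,\qquad N\ge\frac{304\,\kappa D}{\delta\varepsilon^2},\qquad k\ge\sqrt{3\kappa}\,\log\frac{72\kappa(1+2\,\mathrm{KL}_0/d)}{\varepsilon^2}.$$
*Then, on the same event, $W_2(\rho_k,\pi)\le\|T_k-T_*\|\le\varepsilon\sqrt{d/\mu}$.*

*Proof.* See Appendix B.5. ∎

The quadratic upper and lower bounds on $f$ give $\mathrm{KL}_0\le f(m_0)-\min f+\frac d2\log\kappa$. If $m_0$ is the mode, the number of iterations is therefore $O(\sqrt\kappa\log(e\kappa/\varepsilon))$ in every dimension. Moreover, $D\le\min\{(d+1)^p,(p+1)^d\}$. For fixed $\kappa$ and $\delta$, the number of particles is thus polynomial in $d$ for fixed $\varepsilon$, and polynomial in $1/\varepsilon$ for fixed $d$.

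The explicit iterates need not be injective, so we do not bound their KL divergence directly. Either of two final operations gives such a bound, and neither evaluates $f$.

**Proposition 5.1 (From maps to the KL divergence).** *Let $\mu>0$, $\omega\in(0,1]$ and $T\in\mathcal H$ with $\|T-T_*\|\le\omega\sqrt{d/L}$. Then*
$$\mathrm{KL}\big((\Pi_{\mathcal C}T)_\#\gamma\mid\pi\big)\le\tfrac12\omega^2d,\qquad\mathrm{KL}\big(T_\#\gamma*\mathcal N(0,\tfrac\omega{3L}I)\mid\pi\big)\le3\omega d.$$

*Proof.* See Appendix B.6. ∎

### 5.1 A lower bound on the number of particles

Consider Algorithm 1 with any kernel, labels and initial map that are chosen independently of the target. By Step 2, all iterates lie in a linear space of dimension at most $1+N(d+d^2)$, and this space is also independent of the target.

**Proposition 5.2.** *For every even $n\ge2$ there is a constant $c_n>0$ with the following property. Let $V\subset L^2(\gamma;\mathbb R^d)$ be a possibly random linear space with $\dim V\le c_nd^{n+1}$. Then there is a target with $\frac12I\preceq\nabla^2f\preceq2I$ such that, with probability at least $9/10$,*
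$$\inf_{T\in V}\mathbb E|T-T_*|^2\ge c_nd.$$

*Proof.* See Appendix B.7. ∎

To approximate the Brenier map as in Theorem 5.2, the exponent of $d$ in the number of particles must therefore diverge as $\varepsilon\to0$.

## 6 Conclusion and future directions

With a transported Hermite kernel, approximating a smooth, strongly log-concave density becomes an optimization problem with the same condition number as minimizing its potential. This extends the $\sqrt\kappa$ behavior found in [SL25b] from linearized Gaussian dynamics to a global, nonlinear statement. It holds in continuous and discrete time, for densities and for particles.

Three questions remain open here. Can clipping and projection both be avoided? Can kernels that adapt to the target circumvent Proposition 5.2 and keep the $\sqrt\kappa$ rate? What survives for multimodal targets, where our convexity argument does not apply?

## References

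- [AGS08] L. Ambrosio, N. Gigli, G. Savaré. *Gradient Flows in Metric Spaces and in the Space of Probability Measures*. Birkhäuser, 2008.
- [AT06] A. Auslender, M. Teboulle. Interior gradient and proximal methods for convex and conic optimization. *SIAM J. Optim.* 16, 2006.
- [B98] V. Bogachev. *Gaussian Measures*. AMS, 1998.
- [BBG25] S. Banerjee, K. Balasubramanian, P. Ghosal. Improved finite-particle convergence rates for Stein variational gradient descent. arXiv:2409.08469.
- [C00] L. Caffarelli. Monotonicity properties of optimal transportation and the FKG and related inequalities. *Comm. Math. Phys.* 214, 2000.
- [CCCF26] L. Chizat, M. Colombo, R. Colombo, X. Fernández-Real. Quantitative local convergence of mean-field Stein variational gradient flow. arXiv:2605.09456.
- [CLLMR20] S. Chewi, T. Le Gouic, C. Lu, T. Maunu, P. Rigollet. SVGD as a kernelized Wasserstein gradient flow of the chi-squared divergence. *NeurIPS*, 2020.
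- [CLTW25] S. Chen, Q. Li, O. Tse, S. Wright. Accelerating optimization over the space of probability measures. *JMLR* 26, 2025.
- [CLW23] Y. Cao, J. Lu, L. Wang. On explicit $L^2$-convergence rate estimate for underdamped Langevin dynamics. *Arch. Ration. Mech. Anal.* 247, 2023.
- [CM17] A. Cohen, G. Migliorati. Optimal weighted least-squares methods. *SMAI J. Comput. Math.* 3, 2017.
- [CP23] S. Chewi, A.-A. Pooladian. An entropic generalization of Caffarelli's contraction theorem via covariance inequalities. *C. R. Math.* 361, 2023.
- [CSW24] J. A. Carrillo, J. Skrzeczkowski, J. Warnett. The Stein-log-Sobolev inequality and the exponential rate of convergence for the continuous Stein variational gradient descent method. arXiv:2412.10295.
- [D20] J. Domke. Provable smoothness guarantees for black-box variational inference. *ICML*, 2020.
- [DMM19] A. Durmus, S. Majewski, B. Miasojedow. Analysis of Langevin Monte Carlo via convex optimization. *JMLR* 20, 2019.
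- [DNS23] A. Duncan, N. Nüsken, L. Szpruch. On the geometry of Stein variational gradient descent. *JMLR* 24, 2023.
- [EM12] T. El Moselhy, Y. Marzouk. Bayesian inference with optimal maps. *J. Comput. Phys.* 231, 2012.
- [JCP23] Y. Jiang, S. Chewi, A.-A. Pooladian. Algorithms for mean-field variational inference via polyhedral optimization in the Wasserstein space. arXiv:2312.02849.
- [K13] A. Kolesnikov. On Sobolev regularity of mass transport and transportation inequalities. *Theory Probab. Appl.* 57, 2013.
- [KMMC13] S. Kim, R. Ma, D. Mesa, T. Coleman. Efficient Bayesian inference methods via convex optimization and optimal transport. *ISIT*, 2013.
- [L20] G. Lan. *First-order and Stochastic Optimization Methods for Machine Learning*. Springer, 2020.
- [LGLN26] Z. Liu, S. Ghosh, Y. Lu, T. Nowicki. Improved analysis of Stein variational gradient descent. arXiv:2612.41400.
- [LW16] Q. Liu, D. Wang. Stein variational gradient descent: a general purpose Bayesian inference algorithm. *NeurIPS*, 2016.
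- [M26] P. Monmarché. Nesterov acceleration for the Wasserstein minimization of displacement-convex free energies. arXiv:2605.13186.
- [N18] Y. Nesterov. *Lectures on Convex Optimization*. Springer, 2018.
- [NNPFKL26] J. Nylöf, S. Nietert, J. Pallage, G. Ferrari-Trecate, D. Kuhn, J. Lygeros. An accelerated proximal gradient method for Wasserstein space. arXiv:2611.08468.
- [PJC26] J. R. Park, U. Jang, Y. Chen. Acceleration and its limits in Gaussian variational inference. arXiv:2610.21020.
- [SKL20] A. Salim, A. Korba, G. Luise. The Wasserstein proximal gradient algorithm. *NeurIPS*, 2020.
- [SL25a] V. Stein, W. Li. Accelerated Stein variational gradient flow. arXiv:2503.23462.
- [SL25b] V. Stein, W. Li. Towards understanding accelerated Stein variational gradient flow – analysis of generalized bilinear kernels for Gaussian target distributions. arXiv:2509.04008.
- [SWGN25] S. Sheng, B. Wu, A. González-Sanz, M. Nutz. Stability of mean-field variational inference. Preprint, 2025.
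- [T12] J. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12, 2012.
- [TLG26] J. Tang, Q. Li, W. Gangbo. Nesterov acceleration in optimizing over probability measures. arXiv:2607.23008.
- [TM19] A. Taghvaei, P. Mehta. Accelerated flow for probability distributions. *ICML*, 2019.
- [WL22] Y. Wang, W. Li. Accelerated information gradient flow. *J. Sci. Comput.* 90, 2022.
- [WRJ21] A. Wilson, B. Recht, M. Jordan. A Lyapunov analysis of accelerated methods in optimization. *JMLR* 22, 2021.
- [WTBL19] D. Wang, Z. Tang, C. Bajaj, Q. Liu. Stein variational gradient descent with matrix-valued kernels. *NeurIPS*, 2019.

## Appendix A: Known results used in the proofs

**Proposition A.1 (Hermite calculus [B98]).** *We have $\partial_ih_\nu=\sqrt{\nu_i}\,h_{\nu-e_i}$. For a scalar or vector-valued $g\in L^2(\gamma)$, let $g^{(n)}$ be its Hermite component of degree $n$. Then $g\in H^1(\gamma)$ if and only if the following sum is finite, and in that case*
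$$\mathbb E|g|^2+\mathbb E|\nabla g|^2=\sum_{n\ge0}(n+1)\,\mathbb E|g^{(n)}|^2.$$
*The Mehler operator $M_sg(z):=\int g\big(e^{-s}z+\sqrt{1-e^{-2s}}\,z'\big)\,\mathrm d\gamma(z')$ preserves $\gamma$, multiplies $g^{(n)}$ by $e^{-ns}$, and satisfies $\nabla M_s=e^{-s}M_s\nabla$.*

**Proposition A.2 (Caffarelli's theorem [C00, CP23]).** *Let $e^{-V_0}$ and $e^{-V_1}$ be probability densities on $\mathbb R^d$ with $C^2$ potentials, $\nabla^2V_0\preceq\lambda_0I$ and $\nabla^2V_1\succeq\lambda_1I\succ0$. Then the Brenier map from $e^{-V_0}$ to $e^{-V_1}$ is $\sqrt{\lambda_0/\lambda_1}$-Lipschitz.*

**Proposition A.3 (Change of variables, see [AGS08, Sec. 5.5]).** *Let $\psi\colon\mathbb R^d\to\mathbb R$ be strongly convex, let $T=\nabla\psi$, and let $J$ be the Alexandrov Hessian of $\psi$. The distributional Hessian of $\psi$ is the sum of $J\,\mathrm dz$ and a singular positive semidefinite measure. The map $T^{-1}:=\nabla\psi^*$ is Lipschitz, and $T_\#\gamma$ has a density $\rho$. For almost every $z$,*
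$$\rho(T(z))\det J(z)=\gamma(z),\qquad\nabla(T^{-1})(T(z))=J(z)^{-1}.$$

**Proposition A.4 (Matrix Chernoff bound [T12, Thm. 1.1]).** *Let $B_1,\dots,B_N$ be independent positive semidefinite $D\times D$ matrices with operator norm at most $R$, whose expectations sum to $I$. Then $\frac12I\preceq\sum_jB_j\preceq\frac32I$ with probability at least $1-2De^{-1/(10R)}$.*

## Appendix B: Proofs and calculations

### B.1 Proof of Lemma 2.1

1\. By (1), $\nabla G$ is Lipschitz, which gives global existence and uniqueness. Put $e_t:=x_t-x$ and
$$\mathcal V_t:=G(x_t)-G(x)+\tfrac12\|\dot x_t+\sqrt\mu\,e_t\|^2.$$
The lower bound in (1) gives $\langle e_t,\nabla G(x_t)\rangle\ge G(x_t)-G(x)+\frac\mu2\|e_t\|^2$. Hence
$$\dot{\mathcal V}_t=-\sqrt\mu\,\big(\|\dot x_t\|^2+\sqrt\mu\langle e_t,\dot x_t\rangle+\langle e_t,\nabla G(x_t)\rangle\big)\le-\sqrt\mu\,\mathcal V_t.$$
Since $\mathcal V_0=\Delta(x)$, the claim follows.

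2\. Let $l(u):=G(y_k)+\langle\nabla G(y_k),u-y_k\rangle$ and $\bar u:=(1-\theta)u_k+\theta y_k$. Then $x_{k+1}-y_k=\theta(u_{k+1}-\bar u)$. Also, $u_{k+1}$ minimizes the $\mu$-strongly convex function $\theta l(u)+\frac\mu2\|u-\bar u\|^2$ over $C$. Using $L\theta^2=\mu$, we get
$$\begin{aligned}G(x_{k+1})&\le(1-\theta)l(x_k)+\theta l(u_{k+1})+\tfrac\mu2\|u_{k+1}-\bar u\|^2\\&\le(1-\theta)G(x_k)+\theta l(x)+\tfrac\mu2\|x-\bar u\|^2-\tfrac\mu2\|x-u_{k+1}\|^2.\end{aligned}$$
Now insert $\|x-\bar u\|^2\le(1-\theta)\|x-u_k\|^2+\theta\|x-y_k\|^2$ and $l(x)+\frac\mu2\|x-y_k\|^2\le G(x)$. It follows that $\mathcal V_k:=G(x_k)-G(x)+\frac\mu2\|u_k-x\|^2$ satisfies $\mathcal V_{k+1}\le(1-\theta)\mathcal V_k$.

3\. Let $A_k:=k(k+1)/(4L)$. Then $A_{k+1}-A_k=\theta_kA_{k+1}=\frac{k+1}{2L}$ and $L\theta_k^2A_{k+1}\le1$. Since $x_{k+1}-y_k=\theta_k(u_{k+1}-u_k)$, the same two steps give
$$A_{k+1}G(x_{k+1})\le A_kG(x_k)+\tfrac{k+1}{2L}G(x)+\tfrac12\|x-u_k\|^2-\tfrac12\|x-u_{k+1}\|^2.$$
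Summing over $k$ yields $A_k(G(x_k)-G(x))\le\frac12\|x-x_0\|^2$. ∎

### B.2 Proof of Theorem 3.1

1\. Let $J=\sum_j\lambda_ju_ju_j^{\mathrm T}$ and $J'=\sum_i\lambda_i'v_iv_i^{\mathrm T}$ be spectral decompositions. The matrix $c_{ij}:=\langle v_i,u_j\rangle^2$ is doubly stochastic. Therefore
$$\operatorname{tr}\ell(J')-\operatorname{tr}\ell(J)-\langle\ell'(J),J'-J\rangle=\sum_{i,j}c_{ij}\big[\ell(\lambda_i')-\ell(\lambda_j)-\ell'(\lambda_j)(\lambda_i'-\lambda_j)\big],$$
while $|J'-J|^2=\sum_{i,j}c_{ij}(\lambda_i'-\lambda_j)^2$. Since $\mu\le\ell''\le L$, the function
$$\Psi(x,J):=f(x)+\operatorname{tr}\ell(J)$$
is $(\mu,L)$-regular on $\mathbb R^d\times\mathrm{Sym}(d)$, with $\nabla\Psi(x,J)=(\nabla f(x),-J^\sharp)$. Integrating (1) for $\Psi$ against $\gamma$ gives (1) for $F$, where
$$\langle\nabla F(T),\varphi\rangle_{\mathcal H}=\mathbb E\big[\langle\nabla f(T),\varphi\rangle-\langle(\nabla T)^\sharp,\nabla\varphi\rangle\big].\tag{8}$$

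2\. Let $T\in L^2(\gamma;\mathbb R^d)$ be the gradient of a strongly convex function with Alexandrov Hessian $J$. Proposition A.3 gives
$$\mathrm{KL}(T_\#\gamma\mid\pi)=\mathbb E[f(T)-\log\det J]+c.\tag{9}$$
For $T\in\mathcal C$ we have $J=\nabla T$, $\operatorname{tr}\ell(J)=-\log\det J$ and $J^\sharp=J^{-1}$. Now compare (9) with the definition of $F$, and (8) with (5).

3\. Apply Proposition A.2 in both directions. The map $T_*$ is $b$-Lipschitz and its inverse is $1/a$-Lipschitz. Hence $T_*\in\mathcal C$, and $F(T_*)=0$ by part 2.

The field $\xi:=\varphi_\nu\circ T_*^{-1}$ is locally Lipschitz, and both $\xi$ and $\nabla\xi$ grow at most polynomially. Since $\pi$ has sub-Gaussian tails, we may integrate by parts and obtain
$$\langle\nabla F(T_*),\varphi_\nu\rangle_{\mathcal H}=\int\big(\langle\nabla f,\xi\rangle-\operatorname{div}\xi\big)\,\mathrm d\pi=0.$$
So $\nabla F(T_*)=0$, and (1) gives the last two inequalities in (6). The first follows from the coupling $(T,T_*)_\#\gamma$. ∎

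### B.3 Proof of Theorem 4.2

We first show that smoothing the Brenier map costs little entropy. This step holds for every $\mu\ge0$.

By Proposition A.2, $T_*^{-1}$ is $1/a$-Lipschitz. So $T_*=\nabla\psi_*$ with $\psi_*$ strongly convex and Alexandrov Hessian $J_*\succeq aI$. By (9),
$$\mathbb E[f(T_*)-\log\det J_*]+c=0.\tag{10}$$
Let $s>0$ and $r:=e^{-s}$. Since $T_*$ is a gradient field in $L^2(\gamma)$, Proposition A.1 shows that $M_sT_*\in\mathcal H$. The singular part of the Hessian of $\psi_*$ is positive semidefinite, so
$$\nabla M_sT_*\succeq rM_sJ_*\succeq raI.$$
Concavity of $\log\det$, Jensen's inequality and invariance of $\gamma$ now give
$$-\mathbb E\log\det\nabla M_sT_*\le sd-\mathbb E\log\det J_*.\tag{11}$$

Now let $\mu=0$, and consider the comparison map
$$R:=T_0+M_s(T_*-T_0),\qquad\text{that is,}\qquad R(z)=M_sT_*(z)+(1-r)az.$$
Then $\nabla R\succeq aI$, so $R\in\mathcal C$. Also $\nabla R\succeq\nabla M_sT_*$, so the bound (11) holds for $R$.

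For the potential energy, let $Z,Z'\sim\gamma$ be jointly Gaussian with cross-covariance $rI$. Then $R(Z)$ is the conditional expectation of $T_*(Z')+(1-r)aZ$ given $Z$. The conditional expectation of $Z$ given $Z'$ is $rZ'$. By Jensen's inequality and $L$-smoothness of $f$,
$$\mathbb Ef(R)\le\mathbb Ef(T_*)+(1-r)ra\,\mathbb E\langle\nabla f(T_*(Z')),Z'\rangle+\tfrac12(1-r)^2d.$$
Integration by parts gives
$$\int|\nabla f|^2\,\mathrm d\pi=\int\Delta f\,\mathrm d\pi\le Ld.\tag{12}$$
By the Cauchy–Schwarz inequality, the middle term above is at most $(1-r)rd$. Thus $\mathbb Ef(R)\le\mathbb Ef(T_*)+sd$. Together with (10) and (11), this shows $F(R)\le2sd$.

The map $T_*\circ T_0^{-1}$ is the gradient of a convex function, so $\mathbb E|T_*-T_0|^2=W^2$. Since $(n+1)e^{-2ns}\le1+\frac1{4s}$ for all $n\ge0$, Proposition A.1 gives $\|R-T_0\|^2\le(1+\frac1{4s})W^2$. By Lemma 2.1(3),
$$\mathrm{KL}(\rho_k\mid\pi)=F(T_k)\le2sd+\frac{2LW^2}{k^2}+\frac{LW^2}{2sk^2}.$$
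Taking the infimum over $s>0$ proves the first claim. If $T_*\in\mathcal H$, then $T_*\in\mathcal C$, and we use $T_*$ as the comparison map instead. ∎

### B.4 Proof of Theorem 5.1

**Regularity of the Brenier map.** We use the translation argument of [K13]. For $h\in\mathbb R^d$, the map $T_*(\cdot+h)$ lies in $\mathcal C$ and pushes $\gamma$ to $(T_*)_\#\mathcal N(h,I)$. The KL divergence is invariant under the bijection $T_*$. By (6),
$$\frac\mu2\|T_*(\cdot+h)-T_*\|^2\le F\big(T_*(\cdot+h)\big)=\mathrm{KL}\big(\mathcal N(h,I)\mid\gamma\big)=\frac{|h|^2}2.$$
The difference quotients of $T_*$ in direction $e_i$ are therefore bounded by $\mu^{-1/2}$ in $\mathcal H$. They converge to $\partial_iT_*$ in $L^2(\gamma)$ because $T_*$ is Lipschitz. By weak lower semicontinuity, $\|\partial_iT_*\|^2\le1/\mu$. Summing over $i$ and using Proposition A.1 gives
$$\sum_{n\ge1}n^2\,\mathbb E|T_*^{(n)}|^2\le\frac d\mu.$$
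Since $(n+1)/n^2\le1/p$ for $n>p$, we conclude that
$$\sum_{n>p}\|T_*^{(n)}\|^2\le\frac d{\mu p}.\tag{13}$$

**Smoothing before truncating.** Inserting (13) directly into (6) would cost a factor $\kappa$. We therefore first smooth, with $s:=(\log\kappa)/(2p)$.

The spectrum of $\nabla M_sT_*=e^{-s}M_s\nabla T_*$ lies in $(0,b]$. On this interval $\ell\le-\log$, because $\ell''(t)\le t^{-2}$ for $t<a$. By Jensen's inequality, $\mathbb Ef(M_sT_*)\le\mathbb Ef(T_*)$. With (10) and (11), this gives $F(M_sT_*)\le sd$. The same bound holds trivially if $s=0$.

Let $R:=\sum_{n\le p}e^{-ns}T_*^{(n)}\in\mathcal H_p$. By (13),
$$\frac L2\|R-M_sT_*\|^2\le e^{-2ps}\frac{\kappa d}{2p}=\frac d{2p}.$$
Since $F$ is nonnegative and satisfies (1), we have $\|\nabla F\|^2\le2LF$. The upper bound in (1) therefore yields
$$\mathcal E_p\le F(R)\le\Big(\sqrt{F(M_sT_*)}+\sqrt{L/2}\,\|R-M_sT_*\|\Big)^2\le\frac d{2p}\big(\sqrt{\log\kappa}+1\big)^2\le\frac{d\log(e\kappa)}p.\qquad∎$$

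### B.5 Proof of Theorem 5.2

Write $\hat{\mathbb E}g:=\sum_jw_jg(z_j)$, and define the particle energy
$$\hat F(T):=\hat{\mathbb E}\,\Psi(T,\nabla T),\qquad T\in\mathcal H_p.$$
Expanding $K_p$ in the basis $\varphi_\nu$ shows that Step 2 computes $v=-\nabla\hat F(S)$. So Algorithm 1 is scheme (3) for $\hat F$, with the constants $(\mu/2,3L/2)$.

**The particle energy is regular.** Let $h(z):=(h_\nu(z))_{|\nu|\le p}\in\mathbb R^D$. The matrices $w_jh(z_j)h(z_j)^{\mathrm T}$ have operator norm $D/N$ and expectation $I/N$. By Proposition A.4, with probability at least $1-\delta/2$,
$$\tfrac12\mathbb Eg^2\le\hat{\mathbb E}g^2\le\tfrac32\mathbb Eg^2\qquad\text{for all polynomials }g\text{ of degree at most }p.\tag{14}$$
This applies to each entry of $(S,\nabla S)$ for $S\in\mathcal H_p$. Since $\Psi$ is $(\mu,L)$-regular, $\hat F$ is $(\mu/2,3L/2)$-regular on the event (14). Let $\hat T$ be its minimizer. Lemma 2.1(2) gives
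$$\frac\mu4\|T_k-\hat T\|^2\le\hat F(T_k)-\hat F(\hat T)\le e^{-k/\sqrt{3\kappa}}\Big(\frac{3L}4+\frac\mu4\Big)\|T_0-\hat T\|^2,$$
and hence
$$\|T_k-\hat T\|\le\eta_k\|T_0-\hat T\|.\tag{15}$$

**The sampling error.** Let $\bar T$ be the minimizer of $F_p$, and put $q:=\nabla\Psi(\bar T,\nabla\bar T)$. The function $q$ is not random. Denote its $d+d^2$ scalar entries by $q_\iota$.

For $S\in\mathcal H_p$, optimality of $\bar T$ gives
$$\langle\nabla\hat F(\bar T),S\rangle_{\mathcal H}=(\hat{\mathbb E}-\mathbb E)\big\langle q,(S,\nabla S)\big\rangle.$$
Expand the entries of $(S,\nabla S)$ in the polynomials $h_\nu$ with $|\nu|\le p$. The squares of all coefficients sum to $\|S\|^2$. By the Cauchy–Schwarz inequality,
$$\|\nabla\hat F(\bar T)\|^2\le\sum_\iota\sum_{|\nu|\le p}\big((\hat{\mathbb E}-\mathbb E)[q_\iota h_\nu]\big)^2.$$
Each $\hat{\mathbb E}[q_\iota h_\nu]$ is an unbiased importance sampling estimate, with variance at most $\frac1N\mathbb E[q_\iota^2h_\nu^2/\Lambda]$. By the definition of $\Lambda$, the right-hand side has mean at most $\frac DN\mathbb E|q|^2$ over the labels.

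To bound $\mathbb E|q|^2$, let $q_*:=\big(\nabla f(T_*),-(\nabla T_*)^{-1}\big)$. By (12) and $\nabla T_*\succeq aI$, we have $\mathbb E|q_*|^2\le2Ld$. A convex $L$-smooth function satisfies [N18, Thm. 2.1.5]
$$|\nabla\Psi(u)-\nabla\Psi(u')|^2\le2L\big(\Psi(u)-\Psi(u')-\langle\nabla\Psi(u'),u-u'\rangle\big).$$
Integrating this, and using $F(T_*)=0$ and $\nabla F(T_*)=0$, gives $\mathbb E|q-q_*|^2\le2L\mathcal E_p$. Thus $\mathbb E|q|^2\le4L(d+\mathcal E_p)$. By Markov's inequality, with probability at least $1-\delta/2$,
$$\|\nabla\hat F(\bar T)\|^2\le\frac{8LD(d+\mathcal E_p)}{\delta N}.\tag{16}$$

**Combining the estimates.** Assume (14) and (16). Strong convexity of $\hat F$ gives $\|\hat T-\bar T\|\le\frac2\mu\|\nabla\hat F(\bar T)\|$, and (6) gives $\mu\|\bar T-T_*\|^2\le2\mathcal E_p$. Hence
$$\sqrt\mu\,\|\hat T-T_*\|\le B:=\sqrt{2\mathcal E_p}+\sqrt{\frac{32\kappa D(d+\mathcal E_p)}{\delta N}}.$$
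By (6), we also have $\mu\|T_0-T_*\|^2\le2\,\mathrm{KL}_0$. Now (15) and the triangle inequality yield (7).

For the stated parameters, Theorem 5.1 gives $\mathcal E_p\le\varepsilon^2d/18$. Each of the two terms of $B$ is then at most $\varepsilon\sqrt d/3$. Finally, the condition on $k$ gives
$$\eta_k\big(\sqrt{2\,\mathrm{KL}_0}+B\big)\le\eta_k\sqrt{2(2\,\mathrm{KL}_0+d)}\le\varepsilon\sqrt d/3.\qquad∎$$

### B.6 Proof of Proposition 5.1

The projection $\Pi_{\mathcal C}$ is nonexpansive and fixes $T_*$. The first bound therefore follows from Theorem 3.1(2) and (6).

For the second bound, let $h:=\omega/(3L)$ and $\rho:=T_\#\gamma$. Let $\rho^h$ and $\pi^h$ be the convolutions of $\rho$ and $\pi$ with $\mathcal N(0,hI)$. Joint convexity of the KL divergence gives
$$\mathrm{KL}(\rho^h\mid\pi^h)\le\frac{W_2^2(\rho,\pi)}{2h}\le\frac32\omega d.$$
Convexity of $f$ gives $\pi(x+y)\le\pi(x)e^{-\langle\nabla f(x),y\rangle}$, and hence $\pi^h\le\pi\,e^{h|\nabla f|^2/2}$. By (12) and the Lipschitz continuity of $\nabla f$,
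$$\|\nabla f\|_{L^2(\rho^h)}\le\sqrt{Ld}+L\big(W_2(\rho,\pi)+\sqrt{hd}\big)\le3\sqrt{Ld}.$$
Therefore
$$\mathrm{KL}(\rho^h\mid\pi)=\mathrm{KL}(\rho^h\mid\pi^h)+\int\log\frac{\pi^h}\pi\,\mathrm d\rho^h\le\frac32\omega d+\frac92hLd=3\omega d.\qquad∎$$

### B.7 Proof of Proposition 5.2

In this proof, $h_n$ is the univariate Hermite polynomial of degree $n$, and $\mathbf E$ denotes expectation over random rotations.

Choose $g\in C_c^\infty(\mathbb R)$ whose $n$-th Hermite coefficient $\lambda$ is nonzero. After scaling $g$ down, $t(z):=z+g(z)$ is increasing and pushes $\mathcal N(0,1)$ to a density $e^{-f_1}$ with $\frac12\le f_1''\le2$.

For an orthogonal matrix $O$ with columns $u_i$, consider the potential $f(x)=\sum_if_1(\langle u_i,x\rangle)$. Its Brenier map is $T_*(z)=\sum_iu_i\,t(\langle u_i,z\rangle)$, and
$$T_*^{(n)}=\lambda G_O,\qquad G_O(z):=\sum_iu_i\,h_n(\langle u_i,z\rangle).$$
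By Mehler's formula,
$$\langle G_O,G_{O'}\rangle_{L^2(\gamma)}=\sum_{i,j}\big((O^{\mathrm T}O')_{ij}\big)^{n+1}.$$
In particular, $\|G_O\|_{L^2(\gamma)}^2=d$.

Let $O$ and $O'$ be Haar distributed and independent of each other and of $V$. Put $\Gamma:=\mathbf E[G_O\otimes G_O]$. The law of $O^{\mathrm T}O'$ is invariant under changing the sign of a row or a column, and $n+1$ is odd. Distinct terms of the sum above are therefore uncorrelated and have mean zero. Hence
$$\|\Gamma\|_{\mathrm{HS}}^2=\mathbf E\langle G_O,G_{O'}\rangle_{L^2(\gamma)}^2=d^2\,\mathbf E\,O_{11}^{2n+2}\le(2n+1)!!\;d^{1-n}.$$

Let $P$ be the orthogonal projection in $L^2(\gamma;\mathbb R^d)$ onto $\{T^{(n)}:T\in V\}$. If $c_n\le1/(400\,(2n+1)!!)$, then for every realization of $V$,
$$\mathbf E\|PG_O\|_{L^2(\gamma)}^2=\operatorname{tr}(P\Gamma)\le\sqrt{\dim V}\,\|\Gamma\|_{\mathrm{HS}}\le\frac d{20}.$$
By Markov's inequality and Fubini's theorem, there is a fixed $O$ for which $\|PG_O\|_{L^2(\gamma)}^2\le d/2$ with probability at least $9/10$ over $V$. On this event, every $T\in V$ satisfies
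$$\mathbb E|T-T_*|^2\ge\mathbb E|T^{(n)}-\lambda G_O|^2\ge\frac{\lambda^2d}2.$$
Requiring also $c_n\le\lambda^2/2$ completes the proof. ∎
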